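\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\kex}{\kappa^{\rm ex}}
\newcommand{\kin}{\kappa^{\rm in}}

\title{Payment Paths That Coalitions Will Follow:\\
The Shapley Value and Collusive Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random-order model of the Shapley value, a player may profit from
postponing her entry. A payment rule that removes this incentive can still
fail, because others may pay her to wait. We study rules that withstand such
collusion by groups of any size. The game is monotone and known in advance.
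Payments may depend on the entry history, but the value created by each entry
must be divided at once, in nonnegative amounts, among the players present.
Such a rule deters collusive delay in every entry order if and only if total
payoffs are marginal contributions to a submodular majorant of the game. The
worst-case loss relative to the Shapley value is governed by the core. If
multiplying the worth of the grand coalition by $\rho\ge1$ makes the core
nonempty, one of these rules gives every player, in expectation, at least her
Shapley value divided by $2\rho-1+1/(2\rho)$. No divisor below $2\rho-1$ works
for all such games, even when colluders do not know the future order. When the
core is nonempty the guarantee is two thirds, which is best possible against
colluders who know the order. Over all monotone $n$-player games, the
worst-case divisor has order $n/\log n$ when colluders know the order. When
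they do not, it has order $\sqrt n$ up to a factor $\sqrt{\log n}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The formula of \citet{Shapley1953} lets players arrive in random order and
credits each with the value she adds. \citet{Lim2026} reads the formula as a
schedule of payments and asks whether a player would accept the position that
chance offers her. In a nonadditive convex game some player would not,
although the resulting allocation is in the core. With payments of either
sign, however, every efficient allocation can be delivered so that no
individual wishes to wait.

The two tests in this comparison differ in kind. The core tests an allocation
against groups whose members can compensate one another. Voluntary entry tests
a path against one player at a time. Since utility is transferable, it is
natural to test the path against groups as well.

This test is more demanding. Let player 1 own a left glove, let players 2 and
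3 own right gloves, and split the value of a pair equally among those present
when it first forms. Nobody gains by waiting alone. Now suppose that player 2
has entered and player 1 is called. If she lets player 3 go first, she loses
$1/6$ and player 3 gains $1/3$. Player 3 can therefore buy the delay, at the
expense of player 2.

We ask which payment paths are immune to such agreements, and how much of the
Shapley value they can deliver when nobody can be charged. We allow every rule
that pays out value as it is created, in nonnegative amounts, to players who
have entered. A rule is \emph{interim collusion-proof} if no group gains in
expectation from deferrals in Lim's entry protocol. It is \emph{ex post
collusion-proof} if no group gains from delay in any realized order.

The first result is that ex post collusion-proofness forces Shapley's formula.
Each player must receive her marginal contribution, but to a submodular game
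$w$ that majorizes the true game $v$. The gap $w-v$ is a debt to early
entrants, which later surplus repays. Interim collusion-proofness permits more
rules, but it too requires that a player's total payoff be fixed when she
enters.

The main result ties these paths to the core. The \emph{price of collusion} of
a game is the smallest $\kappa$ such that a collusion-proof rule gives every
player at least $1/\kappa$ of her Shapley value. Consider the monotone games
whose core is nonempty once the worth of the grand coalition is multiplied by
$\rho\ge1$. Under either notion, the worst-case price in this class lies
between
\[
 2\rho-1\qquad\text{and}\qquad 2\rho-1+\frac1{2\rho}.
\]
The upper bound comes from an explicit rule and does not depend on the number
of players. At $\rho=1$ it is exact for the ex post notion. Thus the existence
of one stable allocation guarantees a stable path that gives everybody two
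thirds of her Shapley value, even if the Shapley value is far from the core.
If the game also has a population-monotonic allocation scheme, as convex games
do, the Shapley value can be delivered in full.

The two notions separate when the game is restricted only by its size. Among
monotone $n$-player games, the worst-case ex post price is $\Theta(n/\log n)$.
The worst-case interim price is $O(\sqrt n)$ and $\Omega(\sqrt{n/\log n})$.

\subsection{Related literature}

The closest work is \citet{Lim2026}. We take from it the entry protocol, the
conditions of budget balance and locality, and the reduction of sequential
optimality to one-step inequalities. That paper treats individual deferrals
and asks what can be implemented with nonnegative payments. We pursue this
question for deferrals by groups.

\citet{GeEtAl2024} introduced order-by-order incentives for early arrival.
Their designer does not know who will arrive later, so Shapley fairness is
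required in every subgame. They characterize the simple games in which this is
compatible with nonnegative payments and individual incentives.
\citet{ZhangEtAl2024} treat cost sharing, and \citet{AzizEtAl2025} study
further participation requirements. Our designer knows the game, and our ex
post condition extends the early-arrival condition to groups with side
payments. \citet{MarshRanchal2026} consider delay by a cartel in a different
model, in which a team must complete a threshold task.

Group incentives are known to make mechanisms rigid. \citet{Moulin1999}
derives incremental cost sharing from coalitional strategy-proofness, and
\citet{Schummer2000} shows how restrictive immunity to bribes can be. Those
papers concern reports of preferences, whereas our players choose when to
enter. The parameter $\rho$ is the multiplicative form of the cost of
stability of \citet{BachrachEtAl2009}. We use their bound for superadditive
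games and adapt their projective-plane example. We also use the integral
formula of \citet{Owen1972}, the decomposition of population-monotonic games
into veto games due to \citet{Sprumont1990}, and the tribes game of
\citet{BenOrLinial1990}.

\subsection{Organization}

Section~\ref{sec:model} defines the model, and Section~\ref{sec:structure}
characterizes collusion-proof rules. Section~\ref{sec:price} relates the price
of collusion to the core. Section~\ref{sec:large} studies its growth with the
number of players, and Section~\ref{sec:conclusion} concludes. The appendix
contains the proofs.

\section{Payment rules and collusive delay}
\label{sec:model}

Let $N$ be a set of $n\ge2$ players. A game is a function $v:2^N\to\R$ with
$v(\varnothing)=0$. We write $S+j$ for $S\cup\{j\}$, and set
$\Delta_jv(S):=v(S+j)-v(S)$ and $x(S):=\sum_{k\in S}x_k$. A game is
\emph{submodular} if each $\Delta_jv(S)$ is nonincreasing in
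$S\subseteq N\setminus\{j\}$. Throughout, the game $v$ being played is
\emph{monotone}, meaning $\Delta_jv\ge0$, and is scaled so that $v(N)=1$. It
is \emph{simple} if it takes only the values $0$ and $1$. Coalitions of worth
one are then called winning, and the others losing.

For an entry order $\sigma$, let $S_k^\sigma$ be the set of predecessors of
$k$. The Shapley value is $\phi_k(v)=\E[\Delta_kv(S_k^\sigma)]$, where
$\sigma$ is uniform. If the random set $Z_t$ contains each player
independently with probability $t$, then \citep{Owen1972}
\begin{equation}
 \phi_k(v)=\int_0^1\E\bigl[\Delta_kv(Z_t\setminus\{k\})\bigr]\,dt .
 \label{eq:owen}
\end{equation}

A \emph{history} $h$ is a sequence of distinct players. Its members form the
set $S(h)$, and the other $m(h):=n-|S(h)|$ players are outsiders. We write
$hj$ for $h$ followed by the outsider $j$. A \emph{payment rule} specifies the
amount $f_k(h,j)$ paid to each player $k$ when $j$ enters after $h$.

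\begin{definition*}[Admissible rule]
A rule is \emph{budget-balanced} if $\sum_kf_k(h,j)=\Delta_jv(S(h))$ for all
$h$ and $j$. It is \emph{admissible} if, in addition, all payments are
nonnegative and $f_k(h,j)=0$ whenever $k\notin S(hj)$.
\end{definition*}

The flows of \citet{Lim2026} are the rules that depend on $h$ only through
$S(h)$. All our lower bounds on the price therefore apply to admissible flows.
Let $X_k(\sigma)$ be the total payment to $k$ along $\sigma$, and let
$X_C:=\sum_{k\in C}X_k$. Budget balance gives $X_N\equiv1$. The rule
\emph{induces} the allocation $\E[X(\sigma)]$, where $\sigma$ is uniform.

Entry follows Lim's protocol. At each history nature calls a uniformly chosen
outsider. If she is not the last one, she may defer, and a uniformly chosen
other outsider then enters in her place. A \emph{cartel} is any set
$C\subseteq N$. It makes these choices for its members and maximizes the sum
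of their payoffs. Players outside $C$ always accept.

\begin{definition*}[Collusion-proofness]
A rule is \emph{interim collusion-proof} if, for every cartel $C$ and from
every history, always accepting maximizes the expectation of $X_C$. It is
\emph{ex post collusion-proof} if $X_C(\sigma')\le X_C(\sigma)$ for every $C$
and $\sigma$ and every $\sigma'$ obtained from $\sigma$ by repeatedly moving a
member of $C$ one position later.
\end{definition*}

For flows and one-player cartels, the interim condition is Lim's full
voluntariness. An allocation is \emph{interim} or \emph{ex post implementable}
if it is induced by an admissible rule that is collusion-proof in that sense.
Both conditions are linear in the rule, so both sets of allocations are
polytopes.

\begin{definition*}[Price of collusion]
The price $\kin(v)$ is the smallest $\kappa\ge1$ such that some interim
implementable $x$ satisfies $x_k\ge\phi_k(v)/\kappa$ for all $k$. The price
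$\kex(v)$ is defined in the same way with ex post implementability.
\end{definition*}

A price of one means that the Shapley value itself is implementable.

\begin{remark*}
A loss requires both collusion and the restrictions on payments. With signed
payments, Lim's account flows make total payoffs independent of the order, so
they deliver any efficient allocation and no cartel can gain. If only
individuals deviate, one can rank the players and pay each increment to the
highest-ranked player present. Such a rule is admissible, and a player never
gains by entering later. For any $y\in\R^n$, ranking by $y$ induces an
allocation $x$ with $y\cdot x\ge y\cdot\phi(v)$, since the entrant is among
those present. By separation, a mixture of these rules induces $\phi(v)$.
\end{remark*}

\section{The structure of collusion-proof payment paths}
\label{sec:structure}

Call a game $w$ a \emph{submodular majorant} of $v$ if it is monotone and
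submodular, $w(S)\ge v(S)$ for all $S$, and $w(N)=v(N)$.

\begin{theorem}[Collusion-proof paths are marginal-contribution paths]
\label{thm:structure}
A budget-balanced rule is ex post collusion-proof if and only if there is a
submodular game $w$ such that
\begin{equation}
 X_k(\sigma)=\Delta_kw(S_k^\sigma)\qquad\text{for all $k$ and $\sigma$}.
 \label{eq:marginal}
\end{equation}
The games $w$ that arise in this way from admissible rules are exactly the
submodular majorants of $v$. Hence an allocation is ex post implementable if
and only if it is the Shapley value of a submodular majorant of $v$.
\end{theorem}

A rule with these payoffs can be run as a ledger. Each entrant receives a
claim equal to her marginal contribution to $w$, and surplus retires the
claims in order of seniority. If $k$ entered after $S$ and the current
coalition is $T$, her payments so far add up to
\begin{equation}
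 \min\{v(T),w(S+k)\}-\min\{v(T),w(S)\}.
 \label{eq:ledger}
\end{equation}
Taking $w$ additive shows that every core allocation is ex post implementable.
Taking $w(S)=1$ for all nonempty $S$ gives everything to the first entrant and
induces equal division. In particular, $\kex(v)\le n$.

\begin{remark*}
Some memory is necessary. Suppose that a simple game has an admissible ex post
collusion-proof \emph{flow}, and set $c_k:=w(\{k\})$. Nothing is paid while a
losing coalition forms, so total payoffs do not depend on its internal order.
Hence $c(S)=w(S)\le1$ for losing $S$, while $c(T)\ge w(T)=1$ for winning $T$
by submodularity. Now take three disjoint pairs of players, and let a
coalition win if it contains one of them. The pairs give $c(N)\ge3$, but $N$
is the union of two losing coalitions. This game has no such flow.
\end{remark*}

To describe the interim notion, let $W_k(h)$ be the expectation of
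$X_k(\sigma)$ over uniformly random orders $\sigma$ that begin with $h$.

\begin{proposition}[Interim collusion-proofness]
\label{prop:interim}
A budget-balanced rule is interim collusion-proof if and only if
\begin{equation}
 W_k(hj)\le W_k(h)\qquad\text{for all $h$, all $j\notin S(h)$, and all $k\ne j$}.
 \label{eq:noharm}
\end{equation}
Under such a rule, each player's total payoff is determined when she enters.
Every ex post collusion-proof budget-balanced rule satisfies
\eqref{eq:noharm}, so $\kin(v)\le\kex(v)$.

An allocation $x$ with $x(N)=1$ is interim implementable if and only if there
are numbers $U_k(h)\ge0$, for $k\notin S(h)$, with $U_k(\varnothing)=x_k$ and
the following properties. Writing $R(h):=\sum_{k\notin S(h)}U_k(h)$,
\begin{align}
 U_k(hj)&\le U_k(h) &&(k\notin S(hj)),\label{eq:P1}\\
 m(h)\,U_k(h)&=R(h)-R(hk)+\sum_{j\notin S(hk)}U_k(hj)
   &&(k\notin S(h)),\label{eq:P2}\\
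 R(h)&\le1-v(S(h)).\label{eq:P3}
\end{align}
\end{proposition}

We call $U$ a \emph{prospect system}. The number $U_k(h)$ is what outsider $k$
expects to receive, and $R(h)$ is the surplus not yet promised to anybody. The
two characterizations have a common consequence. A coalition that could
produce the whole surplus alone must be paid on a scale set by the best-paid
player, however small its Shapley value may be.

\begin{proposition}[What a self-sufficient coalition must receive]
\label{prop:floor}
Suppose $v(T)=v(N)=1$ and $i\notin T$. Every ex post implementable allocation
satisfies $x(T)\ge x_i$. Every interim implementable allocation satisfies
$x(T)\ge x_i^2/4$.
\end{proposition}

The reason is that the entry of $T$ extinguishes the prospect of player $i$.
By \eqref{eq:noharm}, whatever $i$ loses at an entry can go only to the
entrant.

\section{Stable allocations and the price of collusion}
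\label{sec:price}

The multiplicative cost of stability of $v$ is
\begin{equation}
 \rho(v):=\min\{c(N):c(S)\ge v(S)\text{ for all }S\subseteq N\}.
 \label{eq:rho}
\end{equation}
Since $v(N)=1$, we have $1\le\rho(v)\le n$, and $\rho(v)=1$ exactly when the
core is nonempty.

\begin{theorem}[The cost of stability governs the worst-case price]
\label{thm:main}
Let $v$ be monotone with $v(N)=1$, and let $\rho(v)\le\rho$. Then
\begin{equation}
 \kin(v)\le\kex(v)\le
 \min\Bigl\{2\rho-1+\frac1{2\rho},\ \ 1+(2\rho-1)\max_k\phi_k(v)\Bigr\}.
 \label{eq:upper}
\end{equation}
Conversely, for every $\rho\ge1$, the supremum of $\kin(v)$ over monotone
games with $\rho(v)\le\rho$ and any number of players is at least $2\rho-1$.
\end{theorem}

The rule behind \eqref{eq:upper} uses only $\phi(v)$ and a minimizer $c$ in
\eqref{eq:rho}. Fix a cutoff, and call a player \emph{favored} if her Shapley
value exceeds it. An entrant $k$ who is not favored receives the claim $c_k$,
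or the unpromised surplus if that is smaller. The first favored entrant
receives a claim to all that remains. The rule averages these claims over
cutoffs. The second bound in \eqref{eq:upper} shows that the relative loss
vanishes when the cost of stability is bounded and all Shapley values are
small.

The lower bound concerns the weaker notion and allows arbitrary dependence on
history. In terms of $\rho$, therefore, concealing the future order from the
players improves the worst-case price by at most $1/(2\rho)$.

\subsection{Games with a nonempty core}

A game is \emph{totally balanced} if every subgame has a nonempty core. A
\emph{population-monotonic allocation scheme} divides each $v(S)$ into shares
$y_k(S)$, $k\in S$, that are nondecreasing in $S$. Every convex game has such
a scheme, and every game with such a scheme is totally balanced
\citep{Sprumont1990}.

\begin{theorem}[Two thirds of the Shapley value]
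\label{thm:core}
If a monotone game has a population-monotonic allocation scheme, its Shapley
value is ex post implementable.

Over monotone games with a nonempty core and any number of players, the
supremum of $\kex$ is exactly $3/2$, and the supremum of $\kin$ is at least
$(2+\sqrt5)/4>1$. Both statements remain true over monotone totally balanced
games.
\end{theorem}

In a monotone convex game, then, the Shapley value can be delivered with
nonnegative payments so that both the allocation and the path are stable
against coalitions. The glove game of the introduction is not convex, but the
first part of the theorem covers it. Promise one half to the owner of the left
glove and one half to the first entrant. This ledger is ex post
collusion-proof and induces the Shapley value $(2/3,1/6,1/6)$.

\section{When the number of players grows}
\label{sec:large}

The games that prove the lower bound in Theorem~\ref{thm:main} have very many
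players relative to $\rho$. For a given number of players, the information
available to a cartel matters much more.

\begin{theorem}[Growth of the price]
\label{thm:large}
As $n\to\infty$, the following bounds hold.
\begin{enumerate}
\item The supremum of $\kex$ over monotone $n$-player games is
$\Theta(n/\log n)$.
\item The supremum of $\kex$ over monotone superadditive $n$-player games is
$\Theta(\sqrt n)$.
\item The supremum of $\kin$ over monotone $n$-player games is $O(\sqrt n)$
and $\Omega(\sqrt{n/\log n})$.
\end{enumerate}
\end{theorem}

The difference between the first and third statements reflects the square in
Proposition~\ref{prop:floor}. In the interim model, a player can be offered a
large prize in a rare contingency at little expected cost. The rule that
attains $O(\sqrt n)$ exploits this. It holds surplus in reserve for favored
players during a short initial phase. If some other player comes within one
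step of completing a winning coalition, it promises the whole reserve to
whoever enters next.

\section{Conclusion}
\label{sec:conclusion}

When allocations and payment paths are both tested against coalitions, the two
kinds of stability are closely related. The admissible paths that resist
collusion in every order are those that pay marginal contributions to a
submodular majorant. The cost of stabilizing the allocation then determines
the worst-case price of stabilizing the path, up to an additive $1/(2\rho)$.

Three gaps remain in the bounds: that additive term, the interim constant for
games with a nonempty core, and the factor $\sqrt{\log n}$ in
Theorem~\ref{thm:large}. In addition, the characterizations and lower bounds
use cartels of $n-1$ players. The guarantees apply to smaller cartels as well,
but we do not know the best guarantee when cartel size is limited.

\appendix
\section{Proofs and calculations}

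\subsection{Proof of Theorem \ref{thm:structure}}

Let $j$ immediately follow $i$ in $\sigma$, and let $\sigma'$ exchange them.
Ex post collusion-proofness is equivalent to the requirement that, for all
such pairs of orders,
\begin{equation}
 X_k(\sigma')\ge X_k(\sigma)\qquad(k\ne i).
 \label{eq:swap}
\end{equation}
Indeed, $X_N\equiv1$, so the cartel $N\setminus\{k\}$ gives necessity. Summing
\eqref{eq:swap} over the complement of a cartel containing $i$ gives
sufficiency.

Assume \eqref{eq:swap}. Applying it in both directions shows that the exchange
leaves $X_k$ unchanged for $k\notin\{i,j\}$. Thus $X_k(\sigma)$ depends only
on $S_k^\sigma$. For an order $\sigma$ that begins with the members of $S$,
set
\[
 w(S):=X_S(\sigma)=1-X_{N\setminus S}(\sigma).
\]
The first expression does not depend on the order outside $S$, and the second
does not depend on the order inside $S$. Hence $w$ is well defined and
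\eqref{eq:marginal} holds. Given \eqref{eq:marginal}, condition
\eqref{eq:swap} holds with equality for $k\ne j$. For $k=j$ it reads
$\Delta_jw(S)\ge\Delta_jw(S+i)$, which is submodularity. This proves the first
equivalence.

If the rule is admissible, total payoffs are nonnegative, so $w$ is monotone.
When $S$ has formed, its members have received $v(S)$ and will never be
charged. Hence $w(S)\ge v(S)$.

Conversely, let $w$ be a submodular majorant. Define the cumulative payments
of entered players by \eqref{eq:ledger}, and pay outsiders nothing. The
expression is nonnegative and nondecreasing in $v(T)$, so all payments are
nonnegative. Its sum over the members of $T$ telescopes to
$\min\{v(T),w(T)\}=v(T)$, which gives budget balance. At $T=N$ it equals
$\Delta_kw(S)$. Finally, averaging \eqref{eq:marginal} over orders gives
$\phi(w)$.

\subsection{Proof of Proposition \ref{prop:interim}}

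Write $W_C:=\sum_{k\in C}W_k$. Suppose $j\in C$ is called at $h$, with
$m=m(h)\ge2$, and all later calls are accepted. Acceptance yields $W_C(hj)$,
and deferral yields $[mW_C(h)-W_C(hj)]/(m-1)$. By backward induction, always
accepting is optimal from every history if and only if $W_C(hj)\ge W_C(h)$ for
all such $h$ and $j$. Since $W_N\equiv1$, the choice $C=N\setminus\{k\}$ gives
\eqref{eq:noharm}, and summing \eqref{eq:noharm} over $k\notin C$ gives the
converse. For $m=1$ the condition holds trivially.

Let $k\in S(h)$. Then \eqref{eq:noharm} holds for every outsider $j$, while
$W_k(h)$ is the average of the numbers $W_k(hj)$. All these inequalities are
therefore equalities. By induction, $X_k(\sigma)=W_k(h)$ for every $\sigma$
that begins with $h$.

Next consider an ex post collusion-proof rule. Draw a uniform completion of
$h$, and move $j$ forward to the position just after $h$. The result is a
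uniform completion of $hj$. By \eqref{eq:swap} the move does not raise $X_k$
for any $k\ne j$, so \eqref{eq:noharm} holds.

Given an admissible interim collusion-proof rule, set $U_k(h):=W_k(h)$ for
outsiders. Then \eqref{eq:P1} follows from \eqref{eq:noharm}. The totals of
the entered players are fixed and sum to $1-R(h)$. They are at least the
amounts already paid, which gives \eqref{eq:P3}. A player $k$ who enters after
$h$ receives $R(h)-R(hk)$ in total, and conditioning on the next entrant gives
\eqref{eq:P2}.

Conversely, let $U$ be a prospect system and set $w(h):=1-R(h)$. Along each
order this quantity is nondecreasing from $0$ to $1$, and $w(h)\ge v(S(h))$.
Use the ledger \eqref{eq:ledger} with $w(h)$ and $w(hk)$ in place of $w(S)$
and $w(S+k)$. As in the preceding proof, the rule is admissible, and a player
$k$ who enters after $h$ receives $R(h)-R(hk)$. Backward induction in
\eqref{eq:P2} gives $W_k(h)=U_k(h)$ for outsiders. Thus \eqref{eq:noharm}
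holds by \eqref{eq:P1} for outsiders, and with equality for entered players.

\subsection{Proof of Proposition \ref{prop:floor}}

Let $x=\phi(w)$ for a submodular majorant $w$. Since $w(T)=1$, monotonicity
and submodularity give, for every $Z\subseteq N$,
\[
 \Delta_iw(Z)\le w(Z\cup T)-w(Z)\le\sum_{k\in T}\Delta_kw(Z).
\]
Here $\Delta_kw(Z)=0$ when $k\in Z$, so \eqref{eq:owen} can be written as
$\phi_k(w)=\int_0^1\E[\Delta_kw(Z_t)]\,(1-t)^{-1}dt$. Integration yields
$x_i\le x(T)$.

For the interim statement we prove a lemma that is also used for
Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:sqrt}
Let $U$ be a prospect system with $U(\varnothing)=x$, and let
$i\notin S(h)\cup T$. There is a history $h'$ that begins with $h$, contains
$T$, omits $i$, and satisfies $U_i(h')\ge U_i(h)-2\sqrt{x(T)}$.
\end{lemma}

\begin{proof}
For a history $g$ that omits $i$, set
\[
 a(g):=\sum_{k\in T\setminus S(g)}U_k(g),
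 \qquad
 \Phi(g):=U_i(g)-2\sqrt{a(g)}.
\]
We show that if $A:=T\setminus S(g)$ is nonempty, then $\Phi(gj)\ge\Phi(g)$
for some outsider $j\ne i$. Iterating from $h$ proves the lemma, since
$a(h)\le x(T)$ by \eqref{eq:P1}.

For distinct outsiders $k$ and $j$, let
$\ell_{kj}:=U_k(g)-U_k(gj)\in[0,U_k(g)]$. Since
$R(g)-R(gk)=U_k(g)+\sum_{j\ne k}\ell_{jk}$, equation \eqref{eq:P2} becomes
\begin{equation}
 \sum_{j\ne k}\ell_{kj}=\sum_{j\ne k}\ell_{jk}.
 \label{eq:circulation}
\end{equation}
Let $B$ be the set of outsiders not in $A+i$. For disjoint sets write
$\ell(P,Q):=\sum_{k\in P,\,j\in Q}\ell_{kj}$, and put $a:=a(g)$ and
$\lambda:=\ell(\{i\},A)$. Applying \eqref{eq:circulation} to $i$, and then
summing it over $A$, gives
\begin{align*}
 \lambda+\ell(\{i\},B)&=\ell(A\cup B,\{i\})\le1,\\
 \ell(A,B)+\ell(A,\{i\})&=\lambda+\ell(B,A)\ge\lambda.
\end{align*}
If $a=0$, the second line forces $\lambda=0$, and any $j\in A$ leaves $\Phi$
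unchanged.

Let $a>0$. The second line gives $\ell(A,B)\ge\lambda-a$. By concavity of the
square root,
\[
 \Phi(gj)-\Phi(g)\ge-\ell_{ij}+\frac{a-a(gj)}{\sqrt a}.
\]
For $j\in A$ we have $a-a(gj)\ge U_j(g)$. For $j\in B$ we have
$a-a(gj)=\ell(A,\{j\})$. Therefore
\begin{align*}
 \sum_{j\in A}[\Phi(gj)-\Phi(g)]&\ge\sqrt a-\lambda,\\
 \sum_{j\in B}[\Phi(gj)-\Phi(g)]&\ge\lambda-1+\frac{\lambda-a}{\sqrt a}
 =(\lambda-\sqrt a)\Bigl(1+\frac1{\sqrt a}\Bigr).
\end{align*}
If $\lambda\le\sqrt a$, the first sum has a nonnegative term. Otherwise the
second sum is positive and so has a positive term.
\end{proof}

Apply the lemma at the empty history. Since $v(T)=1$, condition \eqref{eq:P3}
gives $U_i(h')=0$. Hence $x_i\le2\sqrt{x(T)}$.

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{An integral inequality.}
Let $\theta(r):=\max\{r,2r-1\}$, and write $z_+$ for $\max\{z,0\}$. For
$r\ge0$ and every integer $b\ge1$,
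\begin{equation}
 \int_0^1(1-t)^{b-1}(1-rt)_+\,dt
 \ge\int_0^1(1-t)^{b-1+\theta(r)}\,dt=\frac1{b+\theta(r)}.
 \label{eq:integral}
\end{equation}
For $r\le1$ this follows from $1-rt\ge(1-t)^r$. For $r>1$, consider
$\delta(t):=(1-rt)_+-(1-t)^{2r-1}$. This function has integral zero and
vanishes at $0$. It is concave on $[0,1/r]$ and nonpositive on $[1/r,1]$. It
is therefore nonnegative up to some point $t_0$ and nonpositive afterwards.
Hence $\int(1-t)^{b-1}\delta\ge(1-t_0)^{b-1}\int\delta=0$.

\paragraph{The upper bound.}
Both bounds in \eqref{eq:upper} increase with $\rho\ge1$, so we may take
$\rho=\rho(v)$. Let $c$ attain the minimum in \eqref{eq:rho}. Then $c\ge0$,
and $c_k\le1$ by minimality. Let player 1 have the largest Shapley value
$\gamma$, and put $r:=\rho-c_1$. For a set $B$ containing player 1, define
\[
 w_B(S):=\min\{1,\ |S\cap B|+c(S\setminus B)\}.
\]
This game is a truncation of a nonnegative additive game, and it is a
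submodular majorant of $v$. We have $c(N\setminus B)\le r$. For $k\in B$,
formula \eqref{eq:owen}, Jensen's inequality and \eqref{eq:integral} give
\[
 \phi_k(w_B)=\int_0^1(1-t)^{|B|-1}\,\E\bigl[(1-c(Z_t\setminus B))_+\bigr]dt
 \ge\frac1{|B|+\theta(r)}.
\]
For $0\le\lambda<\gamma$, let $B_\lambda:=\{k:\phi_k(v)>\lambda\}$. This set
contains player 1, and $\int_0^\gamma|B_\lambda|\,d\lambda=1$. Set
\[
 \kappa:=1+\gamma\theta(r),
 \qquad
 w:=\frac1\kappa\int_0^\gamma\bigl(|B_\lambda|+\theta(r)\bigr)\,
 w_{B_\lambda}\,d\lambda .
\]
The game $w$ is a convex combination of submodular majorants, so it is one as
well. Player $k$ belongs to $B_\lambda$ whenever $\lambda<\phi_k(v)$. Hence
$\phi_k(w)\ge\phi_k(v)/\kappa$, and Theorem~\ref{thm:structure} gives
$\kex(v)\le\kappa$. Since $\theta(r)\le2\rho-1$, the second bound follows.

If $r=0$, then $\kappa=1$. Otherwise let $d:=1-c_1\in[0,1]$, so that
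$r=\rho-1+d\ge d$. From $\Delta_1v(S)\le\min\{1,c_1+c(S)\}$ and Jensen's
inequality,
\[
 \gamma\le\int_0^1\min\{1,c_1+rt\}\,dt=1-\frac{d^2}{2r}.
\]
It follows that
\[
 \kappa\le1+\Bigl(\rho-1+d-\frac{d^2}2\Bigr)\frac{\theta(r)}r
 \le1+\Bigl(\rho-\frac12\Bigr)\Bigl(2-\frac1\rho\Bigr)
 =2\rho-1+\frac1{2\rho}.
\]

\paragraph{The lower bound.}
The case $\rho=1$ is trivial, so let $\rho>1$. Let $N$ consist of a player $0$
and disjoint groups $G_1,\dots,G_M$ of $L$ players each. Write
$s_j:=|S\cap G_j|/L$, and define
\[
 v(S):=
 \begin{cases}
 \min\{1,\rho s_1\},&0\in S,\\
 \min\{1,\rho s_1,\dots,\rho s_M\},&0\notin S.
 \end{cases}
\]
The game is monotone. Assigning $\rho/L$ to each member of $G_1$ shows that
$\rho(v)\le\rho$. For fixed $L$ and $t<1$, the probability that $Z_t$ meets
every group tends to zero as $M\to\infty$. By \eqref{eq:owen}, bounded
convergence and the law of large numbers,
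\begin{equation}
 \lim_{L\to\infty}\lim_{M\to\infty}\phi_0(v)
 =\int_0^1\min\{1,\rho t\}\,dt=1-\frac1{2\rho}.
 \label{eq:phi0}
\end{equation}

Let $x$ be interim implementable, with prospect system $U$. Fix an integer
$K\ge1$, put $\eta:=1/(\rho K)$ and $\varepsilon:=L^{-1/4}$, and let $L$ be so
large that $1/\rho+\varepsilon<1$. We prove that, for every $M$,
\begin{equation}
 x_0\le\frac{K+1}{2\rho K}+2K\varepsilon.
 \label{eq:x0}
\end{equation}
For $0\le r\le1/\rho$, let $\mu(r)$ be the maximum of $U_0(h)$ over histories
that omit player $0$ and contain at least $rL$ members of every group. By
\eqref{eq:P3}, such histories satisfy $R(h)\le1-\rho r$. In particular,
$\mu(1/\rho)=0$.

Fix $r\in\{0,\eta,\dots,(K-1)\eta\}$ and a history $h$ that attains $\mu(r)$.
Generate a uniform completion of $h$ by giving the outsiders independent
uniform arrival times in $[0,1]$. Let $h_1$ be the history at time
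$\delta:=(\eta+\varepsilon)/(1-r)<1$. With probability $\delta$, player $0$
has entered by then, and her total payoff is at most $R(h)$. Thus
\[
 \mu(r)\le\delta(1-\rho r)+(1-\delta)\,\E[U_0(h_1)\mid0\notin S(h_1)].
\]
Condition on $0\notin S(h_1)$. Each count $|S(h_1)\cap G_j|$ has mean at least
$(r+\eta+\varepsilon)L$ and variance at most $L/4$. By Chebyshev's inequality,
it is below $(r+\eta)L$ with probability at most
$1/(4\varepsilon^2L)=\varepsilon^2/4$. Let $T$ be the union of the groups for
which this happens. Since $x(N)=1$, we have $\E[x(T)]\le\varepsilon^2/4$.

Every extension of $h_1$ that contains $T$ has at least $(r+\eta)L$ members of
every group. Lemma~\ref{lem:sqrt} therefore gives
$U_0(h_1)\le\mu(r+\eta)+2\sqrt{x(T)}$. By Jensen's inequality, the last term
has expectation at most $\varepsilon$. Substitute this bound and multiply by
$1-r$. Since $(1-r)(1-\delta)\le1-r-\eta$, we obtain
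\[
 (1-r)\mu(r)\le\eta(1-\rho r)+(1-r-\eta)\mu(r+\eta)+2\varepsilon .
\]
Summing over the $K$ values of $r$ and using $x_0\le\mu(0)$ proves
\eqref{eq:x0}.

Now let $M$, then $L$, and then $K$ tend to infinity. By \eqref{eq:phi0} and
\eqref{eq:x0}, the supremum of $\kin$ is at least
$2\rho\,(1-1/(2\rho))=2\rho-1$.

\subsection{Proof of Theorem \ref{thm:core}}

Let $y$ be a population-monotonic allocation scheme. Set $v_k(S):=y_k(S)$ for
$k\in S$ and $v_k(S):=0$ otherwise. Then $v=\sum_kv_k$. Each $v_k$ is
monotone, because $y_k$ is nondecreasing and $y_k(\{k\})=v(\{k\})\ge0$.

Fix $k$ and let $z:=\phi(v_k)\ge0$. For $i\ne k$ and $S$ containing neither
player, $v_k(S+k)\ge0=v_k(S+i)$. Hence $z_k\ge z_i$. For $\lambda<z_k$, the
set $B_\lambda:=\{i:z_i>\lambda\}$ contains $k$. Define
\[
 w_k(S):=\int_0^{z_k}|B_\lambda|\,
 \mathbf 1[S\cap B_\lambda\ne\varnothing]\,d\lambda .
\]
The integrand is a monotone submodular game whose Shapley value is one on
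$B_\lambda$ and zero elsewhere. Thus $\phi(w_k)=z$. Moreover,
$w_k(S)=z(N)=v_k(N)$ whenever $k\in S$, so $w_k\ge v_k$. It follows that
$\sum_kw_k$ is a submodular majorant of $v$ with Shapley value $\phi(v)$.

The upper bound $3/2$ is Theorem~\ref{thm:main} at $\rho=1$. For the lower
bounds, fix $\beta\in(0,1)$. Let $N$ consist of a player $0$ and disjoint sets
$A$ and $B$ of size $L$, and define the monotone game
\[
 v(S):=
 \begin{cases}
 1,&A\subseteq S,\\
 \min\{|S\cap A|,\ \beta|S\cap B|\}/L,&A\not\subseteq S,\ 0\in S,\\
 0,&\text{otherwise}.
 \end{cases}
\]
In a subgame that contains $A$, equal division among $A$ is in the core. Any
other subgame is zero, or has a core allocation that gives everything to
player $0$. The game is therefore totally balanced.

As $L\to\infty$, formula \eqref{eq:owen} and the law of large numbers give
$\phi_0(v)\to\beta/2$. A player $j\in B\setminus S$ contributes $\beta/L$ to
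$S$ whenever $0\in S$, $A\not\subseteq S$, and
$\beta(|S\cap B|+1)\le|S\cap A|$. For $S=Z_t\setminus\{j\}$ and $0<t<1$, the
probability of this event tends to $t$. Hence
$\liminf_L\sum_{j\in B}\phi_j(v)\ge\beta/2$.

Suppose $x\ge\phi(v)/\kappa$, and apply Proposition~\ref{prop:floor} with
$T=A$. If $x$ is ex post implementable, then $1\ge2x_0+x(B)$. Letting
$L\to\infty$ and then $\beta\to1$ shows that the supremum of $\kex$ is at
least $3/2$. If $x$ is interim implementable, then $1\ge x_0+x(B)+x_0^2/4$.
The supremum $\kappa$ of $\kin$ therefore satisfies
$1\ge1/\kappa+1/(16\kappa^2)$, that is, $\kappa\ge(2+\sqrt5)/4$.

\subsection{Proof of Theorem \ref{thm:large}}

\paragraph{Lower bounds for monotone games.}
Let $k:=\lceil\log_2n\rceil$. Take a player $0$ and
$M:=\lfloor(n-1)/k\rfloor$ disjoint tribes of $k$ other players. A coalition
wins if it contains player $0$ or a whole tribe. Then
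\[
 \phi_0(v)=\int_0^1(1-t^k)^M dt\ge\int_0^{1/2}(1-nt^k)\,dt\ge\frac14 .
\]
In any implementable allocation, some tribe receives at most $1/M$.
Proposition~\ref{prop:floor} gives $\kex(v)\ge M/4$ and $\kin(v)\ge\sqrt M/8$.

\paragraph{Superadditive games.}
\citet[Theorem~3.5]{BachrachEtAl2009} show that $\rho(v)\le\sqrt n$ for every
nonnegative superadditive game. Theorem~\ref{thm:main} then gives
$\kex(v)\le2\sqrt n$.

For the lower bound, choose a prime $q=\Theta(\sqrt n)$ with $q^2+q+2\le n$.
The players are the points of a projective plane of order $q$, a player $0$,
and null players. A coalition wins if it contains a line, or if it contains
player $0$ and meets every line. Any two winning coalitions intersect, so the
game is superadditive. For $0<t<1$, the probability that $Z_t$ contains or
misses some line is at most $n[t^{q+1}+(1-t)^{q+1}]$, which tends to zero.
Hence $\phi_0(v)\to1$. By Proposition~\ref{prop:floor}, an ex post
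implementable allocation gives each of the $q^2+q+1$ lines at least $x_0$.
Each point lies on $q+1$ lines, so $x_0\le1/q$. This proves the second
statement.

\paragraph{Reduction to simple games.}
A monotone game is a convex combination of the simple games
$\mathbf 1[v(S)>r]$, $0\le r<1$. The same combination of rules preserves
admissibility and collusion-proofness, and the Shapley value is linear. It
therefore suffices to prove the two remaining upper bounds for simple games.

Let $v$ be simple, and let player 1 have the largest Shapley value $\gamma$.
Equal division gives a price of at most $n\gamma$, so we may assume
$\gamma\ge2/\sqrt n$. From now on, $Z_t$ is drawn from
$N':=N\setminus\{1\}$. We claim that
\begin{equation}
 \Pr[v(Z_t)=1]\le t/\gamma\qquad(0<t\le1).
 \label{eq:early}
\end{equation}
Let $\psi(t):=\Pr[v(Z_t)=0]$. The union of $j$ independent copies of $Z_t$ has
density at most $jt$, so $\psi(jt)\le\psi(t)^j$ whenever $jt\le1$. Since
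$\psi$ is nonincreasing, \eqref{eq:owen} gives
$\gamma\le\int_0^1\psi\le t\sum_{j\ge0}\psi(t)^j$. This is \eqref{eq:early}.

\paragraph{The ex post upper bound.}
Put $t:=\gamma/2$ and $k:=\lfloor\ln n/(2\ln(1/t))\rfloor$. Then
$1\le k\le\ln n$ and $t^{-k}\le\sqrt n$. Choose a maximal family of disjoint
winning subsets of $N'$, each of size at most $k$, and let $M$ be their
number. By \eqref{eq:early}, $(1-t^k)^M\ge1/2$, so $M\le t^{-k}$.

Assign one to player 1 and to every player covered by the family, and $1/k$ to
everybody else. Every winning coalition then receives at least one. Hence
\[
 \rho(v)\le1+\sqrt n\ln n+\frac{4n\ln(2/\gamma)}{\ln n}.
\]
Since $\gamma\ln(2/\gamma)\le1$, Theorem~\ref{thm:main} gives
$\kex(v)\le1+2\gamma\rho(v)=O(n/\log n)$.

\paragraph{The interim upper bound: players who can finish early.}
For $S\subseteq N'$, let $D(S):=\{j\in N':v(S+j)=1\}$. This set grows with
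$S$. We find a set $H$ containing player 1 and a density
$\tau\ge\gamma^2/1088$ such that
\begin{equation}
 |H|\le17/\gamma,\qquad\Pr[D(Z_\tau)\subseteq H]\ge1/2.
 \label{eq:H}
\end{equation}
Let $s:=\gamma/16$, $d:=\lceil1/s\rceil\le17/\gamma$, and $\tau:=s/(4d)$. If
$|D(Z_s)|\ge d$, an independent copy of $Z_s$ meets $D(Z_s)$ with probability
at least $1/2$, and the union of the two copies then wins. By
\eqref{eq:early}, $\Pr[|D(Z_s)|\ge d]\le4s/\gamma=1/4$.

Let $D_1,\dots,D_{4d}$ be independent copies of $D(Z_\tau)$. The underlying
samples have a union of density at most $s$. Thus, with probability at least
$3/4$, the union of the $D_l$ has fewer than $d$ elements. On that event,
fewer than $d$ of the $D_l$ contain an element that belongs to none of the
others. By symmetry, with probability at least $3/4-1/4$, the set
$\bigcup_{l<4d}D_l$ has fewer than $d$ elements and contains $D_{4d}$. By
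independence, some fixed set of fewer than $d$ elements contains $D(Z_\tau)$
with probability at least $1/2$. Adding player 1 gives \eqref{eq:H}.

\paragraph{The interim upper bound: a rule that favors a given set.}
Let $B\supseteq H$ have size $b\le n/4$. We construct an interim implementable
allocation $x^B$ such that, for an absolute constant $C_0$,
\begin{equation}
 x_i^B\ge\frac1{\omega(b)}\quad(i\in B),
 \qquad\omega(b):=C_0\bigl(\gamma^{-2}+\sqrt{nb}\bigr).
 \label{eq:favor}
\end{equation}
Put $A:=N\setminus B$, $K:=\lfloor\sqrt{n/(4b)}\rfloor\ge1$, and
$e_l:=(K-l)/(nK)$ for $-1\le l\le K$. Call a coalition $S$ \emph{quiet} if
$S\subseteq A$, $|S|<K$, and $D(S)\subseteq B$. Subsets of quiet coalitions
are quiet, and $|A\setminus S|\ge n/2$ for quiet $S$. Let
$F(S):=(n-|S|)e_{|S|}$ if $S$ is quiet, and $F(S):=0$ otherwise. Then $F$ is
nonincreasing and $0\le F\le1$.

Give the members of $A$ independent exponential clocks of rate one, and let
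$Y_r$ be the set of those whose clocks ring by time $r$. Define
\[
 p(S):=\int_0^\infty\E[F(S\cup Y_r)]\,dr,
 \qquad\pi_j(S):=p(S)-p(S+j).
\]
The function $p$ is nonincreasing and vanishes on coalitions that are not
quiet. The value $p(\varnothing)$ is at most the expected time of the $K$th
ring, so $p(\varnothing)\le2K/n$. For quiet $S$, conditioning on the first
ring outside $S$ gives
\begin{equation}
 \sum_{j\in A\setminus S}\pi_j(S)=F(S).
 \label{eq:generator}
\end{equation}
Set $u(\varnothing):=e_{-1}$. For a history $h$ with $S=S(h)$ and $m=m(h)$,
define
\[
 u(hj):=
 \begin{cases}
 [F(S)+b\,\pi_j(S)]/m,&S\text{ quiet and }j\in A,\\
 0,&\text{otherwise},
 \end{cases}
 \qquad
 U_k(h):=u(h)+p(S)\mathbf 1[k\in B].
\]
We verify that $U/R(\varnothing)$ is a prospect system.

Suppose first that $S$ is not quiet. All outsiders then have the same prospect
$u(h)$, and all prospects vanish after the next entry. Conditions
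\eqref{eq:P1} and \eqref{eq:P2} follow.

Now let $S$ be quiet, with $|S|=l$. For $j\in A\setminus S$ we have
$u(hj)=e_l+b\pi_j(S)/m$, and
\[
 0\le\frac{b\,\pi_j(S)}m\le\frac{4bK}{n^2}\le\frac1{nK}.
\]
Hence $e_l\le u(hj)\le e_{l-1}$. The same estimate one step earlier, or the
initial value if $l=0$, gives $u(h)\ge e_{l-1}$. Since $p$ is nonincreasing,
\eqref{eq:P1} holds.

For \eqref{eq:P2}, write $u=u(h)$ and $p=p(S)$, so that $R(h)=mu+bp$. By
\eqref{eq:generator},
\[
 \sum_{j\in A\setminus S}u(hj)=F(S),
 \qquad
 \sum_{j\in A\setminus S}p(S+j)=(m-b)p-F(S).
\]
For $k\in B$ we have $R(hk)=0$, and the right side of \eqref{eq:P2} equals
$mu+bp+(m-b)p=m(u+p)$. For $k\in A\setminus S$ it equals
\[
 mu+bp-\bigl[(m-1)u(hk)+bp-b\pi_k(S)\bigr]+F(S)-u(hk)=mu .
\]
In both cases the value is $mU_k(h)$, as required.

If $S+j$ wins, then $S$ is not quiet or $j\in B$, so $R(hj)=0$. Since $R$ is
nonincreasing, \eqref{eq:P3} holds after division by $R(\varnothing)$.
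Moreover, $R(\varnothing)\le(K+1)/K+2bK/n\le3$. By
Proposition~\ref{prop:interim}, some interim implementable $x^B$ therefore
gives each member of $B$ at least $p(\varnothing)/3$.

It remains to bound $p(\varnothing)$ from below. Let
$r\le\min\{\tau,K/(8n)\}$. By \eqref{eq:H}, $D(Y_r)\subseteq B$ with
probability at least $1/2$. By Markov's inequality, $|Y_r|\ge K/2$ with
probability at most $1/4$. Hence $F(Y_r)\ge1/4$ with probability at least
$1/4$. Since $K\ge\frac14\sqrt{n/b}$,
\[
 p(\varnothing)\ge\frac1{16}
 \min\Bigl\{\frac{\gamma^2}{1088},\ \frac1{32\sqrt{nb}}\Bigr\}.
\]
This proves \eqref{eq:favor}.

\paragraph{The interim upper bound: mixing the rules.}
For $72/n\le\lambda<\gamma$, let
$B_\lambda:=H\cup\{i:\phi_i(v)>\lambda\}$. Then
$|B_\lambda|\le18/\lambda\le n/4$. Define
\[
 y:=\frac{72}n\mathbf 1
 +\int_{72/n}^\gamma\omega(|B_\lambda|)\,x^{B_\lambda}\,d\lambda,
\]
omitting the integral if $\gamma\le72/n$. By \eqref{eq:favor}, $y\ge\phi(v)$.
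The vector $y/y(N)$ is a convex combination of equal division and the
allocations $x^{B_\lambda}$, so it is interim implementable. Since
$\gamma\ge2/\sqrt n$,
\[
 \kin(v)\le y(N)\le72+C_0\int_0^\gamma
 \Bigl(\gamma^{-2}+\sqrt{18n/\lambda}\Bigr)d\lambda=O(\sqrt n).
\]

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2025)]{AzizEtAl2025}
H.~Aziz, Y.~Guo, and Z.~Sun.
Participation incentives in online cooperative games.
arXiv:2502.19791, 2025.

\bibitem[Bachrach et~al.(2009)]{BachrachEtAl2009}
Y.~Bachrach, E.~Elkind, R.~Meir, D.~Pasechnik, M.~Zuckerman, J.~Rothe, and
J.~S. Rosenschein.
The cost of stability in coalitional games.
In \emph{Proceedings of SAGT}, 2009. arXiv:0907.4385.

\bibitem[Ben-Or and Linial(1990)]{BenOrLinial1990}
M.~Ben-Or and N.~Linial.
Collective coin flipping.
In S.~Micali, editor, \emph{Randomness and Computation}, pages 91--115, 1990.

\bibitem[Ge et~al.(2024)]{GeEtAl2024}
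Y.~Ge, Y.~Zhang, D.~Zhao, Z.~G. Tang, H.~Fu, and P.~Lu.
Incentives for early arrival in cooperative games.
In \emph{Proceedings of AAMAS}, 2024.

\bibitem[Lim(2026)]{Lim2026}
T.~Lim.
Stable allocations, unstable payment paths: The Shapley value and voluntary
coalition formation.
arXiv:2609.20421, 2026.

\bibitem[Marsh and Ranchal-Pedrosa(2026)]{MarshRanchal2026}
B.~Marsh and A.~Ranchal-Pedrosa.
Slack and budget breaking in threshold team production.
arXiv:2607.06197, 2026.

\bibitem[Moulin(1999)]{Moulin1999}
H.~Moulin.
Incremental cost sharing: Characterization by coalition strategy-proofness.
\emph{Social Choice and Welfare}, 16:279--320, 1999.

\bibitem[Owen(1972)]{Owen1972}
G.~Owen.
Multilinear extensions of games.
\emph{Management Science}, 18(5):P64--P79, 1972.

\bibitem[Schummer(2000)]{Schummer2000}
J.~Schummer.
Manipulation through bribes.
\emph{Journal of Economic Theory}, 91:180--198, 2000.

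\bibitem[Shapley(1953)]{Shapley1953}
L.~S. Shapley.
A value for $n$-person games.
In \emph{Contributions to the Theory of Games II}, pages 307--317.
Princeton University Press, 1953.

\bibitem[Sprumont(1990)]{Sprumont1990}
Y.~Sprumont.
Population monotonic allocation schemes for cooperative games with
transferable utility.
\emph{Games and Economic Behavior}, 2:378--394, 1990.

\bibitem[Zhang et~al.(2024)]{ZhangEtAl2024}
J.~Zhang, Y.~Zhang, Y.~Ge, D.~Zhao, H.~Fu, Z.~G. Tang, and P.~Lu.
Incentives for early arrival in cost sharing.
arXiv:2410.18586, 2024.

\end{thebibliography}

\end{document}
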